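# How Many Import Points Does Kernel Logistic Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The import vector machine (IVM) estimates class probabilities from a small subset of the training points, chosen with the help of the labels. We determine how small this subset can be, up to logarithmic factors, for every kernel and every input distribution. When the log-odds are drawn from the Gaussian process associated with the kernel, the answer is Shannon's rate–distortion function. Given enough training inputs, any code of $R$ nats can be replaced by an expansion with at most $8R$ import points on average, at the price of a constant factor in the error. The converse holds up to a logarithm. We then give a randomized selection rule that uses only the current fit. With no assumption on the data distribution, it matches the PAC-Bayes guarantee of every posterior up to a logarithm, after a number of steps proportional to that posterior's divergence from the prior. In a one-dimensional example it uses $O(\ln n)$ points, while every rule that ignores the labels needs $\Omega(n/\ln^2 n)$. The guarantee extends to the multi-class case.

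**Keywords:** classification, Gaussian processes, import vector machine, kernel logistic regression, Nyström method, PAC-Bayes, rate–distortion theory.

## 1 Introduction

Suppose we observe $n\ge2$ independent pairs $(x_1,y_1),\ldots,(x_n,y_n)$. Each input has distribution $\nu$, and its label has an unknown vector of conditional probabilities $p^*(x)$. Kernel logistic regression (KLR) estimates $p^*$ with one basis function per observation, so the fitted model grows with the sample. The support vector machine has the same difficulty when the classes overlap (Steinwart, 2004). For a family of convex losses, Bartlett & Tewari (2007) showed that the exact solution is not sparse where it can estimate probabilities.

Zhu & Hastie (2005) proposed the import vector machine (IVM), which fits KLR using basis functions centered at a few *import points*. They emphasized two features. Their selection uses the labels as well as the inputs, and in their simulations the number of points selected stayed nearly constant as $n$ grew. They gave no bound on that number or on the accuracy of the resulting fit. What, then, determines the number of import points, and how much can the labels save?

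In this paper we show that the number of import points is determined by *information*. A description of $p^*$ in any format can be converted into a kernel expansion with a constant number of terms per nat (Theorem 1). A randomized IVM finds such expansions from the training data, with a selection step whose cost is linear in $n$ (Theorem 2). These results need no eigenvalue decay, no margin, and no bound on the kernel or the log-odds. The saving over selection without labels can be exponential (Theorem 3).

Section 2 reviews KLR, characterizes the number of import points and discusses earlier work. Section 3 presents the algorithm, and Section 4 works out two examples. Section 5 treats the multi-class case. Proofs are in the Appendix. Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences.

## 2 Kernel logistic regression and data compression

We begin with two classes, $y\in\{-1,1\}$. Let $\sigma(u)=1/(1+e^{-u})$, and let $p_f(x)=(\sigma(f(x)),\sigma(-f(x)))$. Fix a measurable positive semidefinite kernel $K$ and a regularization parameter $\lambda>0$. We absorb $\lambda$ into the kernel by putting $k=K/(n\lambda)$, and write $\|\cdot\|$ for the norm of its reproducing kernel Hilbert space. The KLR criterion, multiplied by $n$, is

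$$F(f)=L(f)+\tfrac12\|f\|^2,\qquad L(f)=\sum_{i=1}^n\ln\big(1+e^{-y_if(x_i)}\big).\tag{1}$$

For $S\subseteq\{1,\ldots,n\}$, a *sub-model* with import points $S$ is an element of

$$\mathcal H_S=\operatorname{span}\{k(\cdot,x_j):j\in S\}.$$

We measure the error in the probabilities by squared Hellinger distance:

$$h^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2,\qquad d^2(p^*,q)=\int h^2(p^*(x),q(x))\,d\nu(x).$$

Here $a$ runs over the classes. The excess misclassification rate of the rule based on $q$ is at most $2d(p^*,q)$.

### 2.1 Import points as a code

The penalty in (1) corresponds to a centered Gaussian process prior with covariance $k$. In this subsection, suppose that $p^*=p_{f^*}$, where $f^*$ is a jointly measurable version of that process, independent of the inputs.

A *code* is a random variable $Z$, jointly distributed with $f^*$, together with a decoder $q_Z(x)$ that returns class probabilities. The decoder can have any form. The rate–distortion function is the least mutual information that a code needs for a given accuracy:

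$$R(\epsilon)=\inf\{I(f^*;Z):\ \mathbb E\,d^2(p^*,q_Z)\le\epsilon\}.$$

Sub-models are very special codes, but they turn out to be nearly the best.

**Theorem 1** *For every kernel $k$ and input distribution $\nu$, the following hold.*

*(a) Given a code with information $I=I(f^*;Z)$ and expected error at most $\epsilon$, there are a random set $S\subseteq\{1,\ldots,n\}$ and a sub-model $g\in\mathcal H_S$ with*

$$\mathbb E|S|\le8I,\qquad \mathbb E\,d^2(p^*,p_g)\le18\epsilon+c\,\frac{(I+1)\ln n}{n}.$$

*(b) Let $S$ and $g\in\mathcal H_S$ be chosen in any way, even with knowledge of $f^*$. If $0<\epsilon\le1/2$ and $\mathbb E\,d^2(p^*,p_g)\le\epsilon$, then*

$$\mathbb E|S|\ge\frac{R(4\epsilon)-1}{c\ln(n/\epsilon)}.$$

Part (a) is a sparse form of the representer theorem, in which the number of terms is governed by the information rather than the sample size. Its construction uses $f^*$. Section 3 gives a procedure that uses only the data.

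### 2.2 Earlier work on subset selection

The best developed theory concerns Nyström methods, which select centers from the inputs alone (Williams & Seeger, 2001). Leverage score sampling preserves the usual risk bounds with a number of centers proportional to the effective dimension, up to a logarithm. Rudi *et al.* (2015) proved this for least squares. Marteau-Ferey *et al.* (2019) treated logistic regression under conditions that make the likelihood locally quadratic, and Della Vecchia *et al.* (2024) treated convex Lipschitz losses with sub-Gaussian features. Burt *et al.* (2020) obtained spectral bounds for sparse Gaussian process regression. Theorem 3 exhibits problems on which no selection from the inputs alone can approach our bound.

For selection that uses the responses, there are bounds in terms of the margin (Graepel *et al.*, 2001; Cotter *et al.*, 2013) or a norm of the target (Barron *et al.*, 2008; Wenzel *et al.*, 2023). Lawrence *et al.* (2003) and Al *et al.* (2018) proposed other supervised rules. For separable data, Louche & Ralaivola (2015) connected compression with reducing the volume of the version space. That is the closest precedent we know for charging each selected point a fixed amount of information. We know of no earlier characterization that covers all kernels and allows noisy labels.

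Our rule weights the randomly pivoted Cholesky rule of Chen *et al.* (2025) by the logistic residuals. A product of a residual and a power function also appears in the $f\cdot P$-greedy interpolation rule studied by Wenzel *et al.* (2023). The analysis borrows the PAC-Bayes change of measure (McAllester, 1999; Seeger, 2002), Hellinger bounds for penalized likelihood (Barron & Cover, 1991; Zhang, 2006), and the use of the chain rule to find a good conditioning set (e.g., Raghavendra & Tan, 2012).

## 3 A randomized import vector machine

Let $\mathbf k=(k(x_i,x_j))_{i,j=1}^n$. Given a set $S$ and a fit $g$, define

$$\alpha_i=1-\sigma(y_ig(x_i)),\qquad s_i^2=\mathbf k_{ii}-\mathbf k_{iS}\mathbf k_{SS}^{-1}\mathbf k_{Si},\qquad w_i=\alpha_i\min(s_i,s_i^2).\tag{2}$$

Thus $\alpha_i$ is the absolute residual of observation $i$. The number $s_i$ is the prior standard deviation of $f(x_i)$ given the values of $f$ at the import points.

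### 3.1 Basic algorithm

**Algorithm 1** *Randomized IVM with budget $M$*

1. Start with $S_0=\emptyset$ and $t=0$.
2. Let $g_t$ minimize $F$ over $\mathcal H_{S_t}$, and compute the weights (2).
3. If $t=M$ or all weights vanish, go to step 4. Otherwise draw $i$ with probability $w_i/\sum_jw_j$, put $S_{t+1}=S_t\cup\{i\}$, increase $t$, and return to step 2.
4. Let $\hat m$ minimize $F(g_t)+80\,t\ln n$ along the path. Return $\hat p=p_{g_{\hat m}}$.

Only points with $s_i>0$ are drawn, so $\mathbf k_{SS}$ remains invertible and the path ends within $n$ steps. One Cholesky update gives all the $s_i$, using $n$ kernel evaluations and $O(nt)$ operations. No candidate is tried before it is selected. The remaining work is one logistic fit per step, at $O(nt^2)$ operations per Newton iteration. For comparison, the search of Zhu & Hastie (2005) costs $O(n^2m^2)$ for $m$ points.

### 3.2 Accuracy and number of import points

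We now let $p^*$ be arbitrary. Let $\Pi=N(0,\mathbf k)$ be the prior distribution of $(f(x_1),\ldots,f(x_n))$, and let $L^*=-\sum_i\ln p^*_{y_i}(x_i)$. For another distribution $Q$ of this vector, put

$$D=\mathrm{KL}(Q\|\Pi),\qquad A=\mathbb E_{f\sim Q}L(f)-L^*.\tag{3}$$

These are the complexity and the excess training loss of $Q$. The usual PAC-Bayes argument bounds the Hellinger error of a draw from $Q$ by a quantity of order $(A_++D+1)/n$, where $A_+=\max(A,0)$.

**Theorem 2** *Let the kernel, $\lambda$, $\nu$ and $p^*$ be arbitrary. Let $Q$ be any measurable function of the training data with $D<\infty$. Then Algorithm 1 satisfies*

$$\mathbb E\Big[d^2(p^*,\hat p)+\frac{\hat m\ln n}{n}\Big]\le c\,\mathbb E\min\Big\{1,\ \frac{A_++(D+1)\ln n}{n}+e^{-M/(c(D+1))}\Big\}.\tag{4}$$

*The exponential term can be omitted if $M\ge n$.*

The algorithm never sees $Q$, so (4) holds with the most favorable choice. In particular, $Q$ may be the exact posterior of Gaussian process classification.

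The idea of the proof is that each import point captures some of the divergence $D$. If the next draw is expected to capture only a little, the current fit is already nearly as good as $Q$. The expected number of draws before this happens is $O(D)$.

**Remark.** The proof only requires that point $i$ be drawn with probability at least $w_i/(2\sum_jw_j)$, and that every selected point have $s_i>0$. One may therefore toss a fair coin at each step between our rule and the original greedy rule.

### 3.3 Two consequences

The first consequence is that the budget needed for a given accuracy does not grow with $n$. Here $k$ is held fixed, so $\lambda$ is proportional to $1/n$.

**Corollary 1** *Suppose a distribution $Q_0$ on functions has divergence at most $D_0$ from the Gaussian process prior, and*

$$\mathbb E_{f\sim Q_0}\int\mathrm{KL}(p^*(x)\|p_f(x))\,d\nu(x)\le\epsilon,\qquad 0<\epsilon\le1/2.$$

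*With $M=\lceil c(D_0+1)\ln(1/\epsilon)\rceil$, we have, for every $n$,*

$$\mathbb E\,d^2(p^*,\hat p)\le c\Big(\epsilon+\frac{(D_0+1)\ln n}{n}\Big).$$

The second is that the algorithm reaches the limit of Theorem 1(b), up to logarithmic factors in size and accuracy.

**Corollary 2** *In the setting of Section 2.1, take $M=n$, and let $I_n$ be the mutual information between $f^*$ and the training data. Then*

$$\mathbb E\,\hat m\le c(I_n+1),\qquad \mathbb E\,d^2(p^*,\hat p)\le c\,\frac{(I_n+1)\ln n}{n}.$$

*In particular, if $0<\epsilon\le1/2$, $R(\epsilon)<\infty$ and $n=\lceil(R(\epsilon)+1)/(\epsilon\ln(1/\epsilon))\rceil$, then*

$$\mathbb E\,\hat m\le c(R(\epsilon)+1),\qquad \mathbb E\,d^2(p^*,\hat p)\le c\,\epsilon\ln(1/\epsilon)\ln n.$$

## 4 Examples

### 4.1 Spectral bounds

Suppose $p^*=p_{f_0}$ with $\|f_0\|<\infty$. Take $Q$ to be Gaussian with mean $(f_0(x_i))_i$ and covariance $\Sigma=\mathbf k(\mathbf I+\mathbf k)^{-1}$. Then

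$$D\le\tfrac12\|f_0\|^2+\tfrac12\ln\det(\mathbf I+\mathbf k),\qquad A\le L(f_0)-L^*+\tfrac18\operatorname{tr}\Sigma.$$

The second inequality holds because the logistic loss has second derivative at most $1/4$. Since $L(f_0)=L^*$ and $\operatorname{tr}\Sigma\le\ln\det(\mathbf I+\mathbf k)$, Theorem 2 with $M=n$ gives

$$\mathbb E\,\hat m\le c\gamma,\qquad\mathbb E\,d^2(p^*,\hat p)\le\frac{c\gamma\ln n}{n},\qquad \gamma=1+n\lambda\|f_0\|_{\mathcal H_K}^2+\mathbb E\ln\det(\mathbf I+\mathbf k).$$

The log-determinant is at most $1+\ln(1+\|\mathbf k\|_{\rm op})$ times the effective dimension $\operatorname{tr}\Sigma$. When $\lambda$ balances the terms of $\gamma$, we thus recover, in Hellinger distance and up to logarithms, the familiar Nyström guarantee for a target in the Hilbert space. No local quadratic condition is needed.

### 4.2 The value of the labels

A non-Gaussian choice of $Q$ can do much better.

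**Theorem 3** *Let $\nu$ be uniform on $[0,1]$, let $K(x,x')=\min(x,x')$, and let $y=1$ exactly when $x\in J$.*

*(a) Suppose $J$ is a union of $N\ge1$ intervals. With $\lambda=n^{-7}$ and $M\ge cN\ln^2n$, Algorithm 1 has*

$$\mathbb E\,\hat m\le cN\ln n,\qquad\mathbb E\,d^2(p^*,\hat p)\le\frac{cN\ln^2n}{n}.$$

*(b) Suppose a method chooses at most $m\ge1$ centers without using the labels, and then fits their coefficients in any way. For some single interval $J$, its expected error is at least $1/(24m)$.*

Hence uniform sampling, clustering, leverage scores and pivoted Cholesky all need $\Omega(n/\ln^2n)$ centers to guarantee, for a single interval, the accuracy that Algorithm 1 obtains with $O(\ln n)$ on average. This is so however $\lambda$ is tuned.

## 5 Multi-class case

For $C$ classes, let $f=(f_1,\ldots,f_C)$ and $p_f(x)=p(f(x))$, where $p_a(z)=e^{z_a}/\sum_{a'}e^{z_{a'}}$. The criterion is again $F=L+\frac12\|f\|^2$, with

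$$L(f)=-\sum_i\ln p_{y_i}(f(x_i)),\qquad\|f\|^2=\sum_a\|f_a\|^2.$$

All components share the same import points, and $\mathcal H_S$ now consists of $C$-tuples. In Algorithm 1 we use $\alpha_i=1-p_{y_i}(g(x_i))$ and the penalty $40\,Ct\ln n$. The prior $\Pi$ has $C$ independent components, each $N(0,\mathbf k)$, and (3) is unchanged.

**Theorem 4** *For every kernel, $\lambda$ and data distribution, and every data-dependent $Q$ with $D<\infty$,*

$$\mathbb E\Big[d^2(p^*,\hat p)+\frac{\hat m\ln n}{n}\Big]\le c\,\mathbb E\min\Big\{1,\ \frac{A_++C(D+1)\ln n}{n}+e^{-M/(c(D+1))}\Big\}.$$

*The constant does not depend on $C$, and the exponential term can be omitted if $M\ge n$.*

The factor $C$ pays for estimating $C$ coefficients at each import point. The budget required depends on the number of classes only through $D$.

## 6 Discussion

The IVM was motivated by data compression, and Theorem 1 shows that its sub-models are nearly optimal in Shannon's sense. The spectrum of the kernel matrix measures how much could be learned from direct noisy observations of $f$. Class labels may carry far less information, because they say little about $f$ where one class is nearly certain. A rule that sees the residuals can take advantage of this difference.

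Our results have several limits. They concern the randomized rule, alone or mixed with the greedy rule, and make no claim for the greedy rule alone. The lower bound of Theorem 1 is for two classes and averages over the prior, whereas Theorems 2 and 4 hold for each $p^*$. Logarithmic gaps remain between the upper and lower bounds. Finally, we assume that each sub-model is fitted exactly, and the constant in step 4 is chosen for the proof. In practice a tuning set would be a natural replacement for that step.

## Appendix

### Preliminaries

We work with $C$ classes. The two-class model is the case $C=2$ with kernel $k/2$ and log-odds $f_1-f_2$. The minimizer then has $f_1=-f_2$ and the same value of $F$. A distribution $Q$ for $f_1-f_2$ extends with the same $A$ and $D$ if we give $f_1+f_2$ its prior distribution, independently. Replacing $k$ by $k/2$ multiplies each weight by a factor in $[1/2,1]$. Theorem 2 therefore follows from Theorem 4 if the latter is proved for sampling probabilities at least $w_i/(4\sum_jw_j)$. We do this, which also covers the Remark.

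We may assume $C\le n$. Indeed, $d^2\le2$, and comparison with $t=0$ in step 4 gives $40C\hat m\ln n\le n\ln C$. Hence always

$$d^2(p^*,\hat p)+\hat m\ln n/n\le3,\tag{5}$$

which proves Theorem 4 when $C>n$.

From now on $f_i$, $g_i$ and $p_i^*$ denote values at $x_i$, and a second subscript denotes a class. Put

$$\ell_i(z)=-\ln p_{y_i}(z),\quad \ell_i^*=-\ln p^*_{iy_i},\quad \alpha_i^*=1-p^*_{iy_i},\quad b_i=1-\max_ap^*_{ia},$$

$$H_g=\sum_ih^2(p_i^*,p(g_i)),\qquad H_Q=\sum_i\mathbb E_Qh^2(p_i^*,p(f_i)).$$

We use the change of measure inequality

$$\mathbb E_Q\Psi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\Psi.\tag{6}$$

The triangle inequality for the vectors of square roots gives

$$1-q_a\le2(1-p_a)+2h^2(p,q).\tag{7}$$

Taking $a$ to be a most probable class under $p_i^*$, we get

$$\mathrm{TV}(p_i^*,q)\le1-\min(p^*_{ia},q_a)\le2b_i+2h^2(p_i^*,q).\tag{8}$$

**Lemma 1** *Fix $t$ centers and at most $2n$ evaluation points. The sub-models with these centers can be partitioned into at most $n^{16Ct}$ cells such that*

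$$|p_a(g(x)+\omega)-p_a(g'(x)+\omega)|\le n^{-3}$$

*for all $g,g'$ in one cell, all evaluation points $x$, all $a$, and all $\omega\in[-1,1]^C$.*

**Proof** Partition by the signs, including zero, of $g_{a'}(x)-g_a(x)-jn^{-5}$, for $a<a'$ and integers $|j|\le n^{10}$. These are $N_0\le3n^{13}$ affine functions of $Ct$ coefficients. They have at most $(2N_0+1)^{Ct}\le n^{16Ct}$ sign patterns.

Within a cell, corresponding coordinate differences of $g$ and $g'$ agree to within $n^{-5}$, or both exceed $n^5$, or both lie below $-n^5$. Now use $1/p_a(z)=\sum_{a'}e^{z_{a'}-z_a}$. If one of the differences $g_{a'}(x)-g_a(x)$ exceeds $n^5$, both probabilities are at most $e^{2-n^5}$. Otherwise each sum is at most $e^{n^{-5}}$ times the other, plus $Ce^{2-n^5}$. Both sums are at least one, so their reciprocals differ by at most $e^{n^{-5}}-1+Ce^{2-n^5}\le n^{-3}$. □

For a set $S$ with $\mathbf k_{SS}$ invertible, define the interpolation error

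$$\rho_i=f_i-\mathbf k_{iS}\mathbf k_{SS}^{-1}f_S\in\mathbb R^C.$$

Let $\eta\in(0,1]$ be an absolute constant, to be fixed in Lemma 4. Until then no constant depends on it. Define $\omega(f)$ as follows: if $s_i\le\eta$, then $\omega_{ia}$ is $2\rho_{ia}$ clipped to $[-1,1]$; otherwise $\omega_i=0$.

The next lemma contains everything we need about the randomness of the data.

**Lemma 2** *There is a function $\zeta\ge0$ of the data, with $\mathbb E\zeta\le c$, such that the following hold simultaneously for all such $S$, all $g\in\mathcal H_S$, all $Q$ with $D<\infty$, and $\theta\in\{\eta,1\}$. With $\Lambda=18C|S|\ln n+\zeta$,*

$$H_g\le L(g)-L^*+2\Lambda,\tag{9}$$

$$\mathbb E_QL(g+\omega(f))\ge L^*-2D-2\Lambda,\tag{10}$$

$$H_Q\le A+2D+2\Lambda,\tag{11}$$

$$\sum_{s_i>1}\mathbb E_Q|\ell_i(f_i)-\ell_i^*|\le A+2D+2\Lambda+4H_Q+4\sum_{s_i>1}b_i,\tag{12}$$

$$\sum_i\alpha_i^*\min(s_i^2,\theta^2)\le4\sum_ib_i\min(s_i^2,\theta^2)+\Lambda,\tag{13}$$

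$$n\,d^2(p^*,p_g)\le2H_g+5\Lambda.\tag{14}$$

**Proof** For each size $t$ we list nonnegative random variables whose sum $\Sigma_t$ has expectation at most $cn^{17Ct}$. We then put

$$\zeta=\ln\Big(1+\sum_tn^{-18Ct}\Sigma_t\Big).$$

This gives $\mathbb E\zeta\le c$, and every variable listed for size $|S|$ is at most $e^\Lambda$. For (9)–(13) we condition on the inputs and fix $S$. There are at most $n^t$ choices of $S$.

*Inequalities (9) and (10).* Fix a cell of Lemma 1, a member $g'$, and an array $\omega\in[-1,1]^{nC}$. Put $\bar p_{ia}=p_a(g_i'+\omega_i)+n^{-3}$ and

$$V(\omega)=\prod_i\frac{(\bar p_{iy_i}/p^*_{iy_i})^{1/2}}{\sum_a(\bar p_{ia}p^*_{ia})^{1/2}}.$$

Then $\mathbb EV(\omega)=1$. For any $g$ in the cell, $0\le\bar p_{ia}-p_a(g_i+\omega_i)\le2n^{-3}$. The $i$th denominator is therefore at most $1-\frac12h^2(p_i^*,p(g_i+\omega_i))+\sqrt2/n$, and

$$2+\ln V(\omega)\ge\tfrac12\big(L^*-L(g+\omega)\big)+\tfrac12\sum_ih^2(p_i^*,p(g_i+\omega_i)).$$

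For each cell, list $e^2V(0)$ and $e^2\mathbb E_\Pi V(\omega(f))$. The first gives (9). The second, with (6), gives (10).

*Inequalities (11) and (12).* For fixed $f$, averaging over $y_i$ gives

$$\mathbb Ee^{(\ell_i^*-\ell_i(f_i))/2}=1-\tfrac12h^2(p_i^*,p(f_i)),\qquad \mathbb Ee^{(\ell_i^*-\ell_i(f_i))_+}\le1+\mathrm{TV}(p_i^*,p(f_i)).$$

Hence $\mathbb Ee^{\Psi(f)}\le1$ for each of

$$\Psi_1=\tfrac12(L^*-L(f))+\tfrac12\sum_ih^2(p_i^*,p(f_i)),$$

$$\Psi_2=\tfrac12(L^*-L(f))+\sum_{s_i>1}\Big[\tfrac12|\ell_i(f_i)-\ell_i^*|-\mathrm{TV}(p_i^*,p(f_i))\Big].$$

List $\mathbb E_\Pi e^{\Psi_1}$ and $\mathbb E_\Pi e^{\Psi_2}$, and apply (6) and (8).

*Inequality (13).* A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$, and $\mathbb E\alpha_i^*=1-\sum_a(p_{ia}^*)^2\le2b_i$. For both values of $\theta$, list $\exp\sum_i(\alpha_i^*-4b_i)\min(s_i^2,\theta^2)$, whose mean is at most one.

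*Inequality (14).* Take an independent sample $x_1',\ldots,x_n'$, and put $\phi_g(x)=h^2(p^*(x),p_g(x))\in[0,2]$. Consider all sub-models with $t$ centers among the $2n$ points. By Lemma 1 they form at most $n^{17Ct}$ cells, within each of which $\phi_g$ varies by at most $3/n$ at every one of these points. This family is unchanged when the pairs $(x_i,x_i')$ are swapped at random. For $v,v'\in[0,2]$, the mean of $e^{(v'-2v)/5}$ under a random swap is

$$e^{-(v+v')/10}\cosh\big(3(v-v')/10\big)\le\exp\Big(-\frac{v+v'}{10}+\frac{9(v-v')^2}{200}\Big)\le1.$$

Therefore

$$\mathbb E\sup_g\exp\Big(\tfrac15\sum_i[\phi_g(x_i')-2\phi_g(x_i)]\Big)\le e^2n^{17Ct}.$$

Restrict the centers to the original sample and apply Jensen's inequality to the second sample. The same bound follows for the mean of $\sup_g\exp\{(n\,d^2(p^*,p_g)-2H_g)/5\}$, which is the last variable on our list. □

### Proof of Theorem 1

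(a) Take $(f^*,Z)$ independent of the inputs, and condition on the inputs. Starting from $S=\emptyset$, let $g\in\mathcal H_S$ interpolate $f^*$ on $S$. Let $\pi_i$ be the conditional probability that $f^*(x_i)>g(x_i)$, given $Z$ and the values revealed so far. While some $i$ has $s_i>0$ and $\pi_i\notin[1/4,3/4]$, add the first such $i$ to $S$ and reveal $f^*(x_i)$. We fix versions of these conditional probabilities, so that the procedure is defined for every $(f^*,Z)$.

At each step record $2\pi_i$ if $f^*(x_i)>g(x_i)$, and $2(1-\pi_i)$ otherwise. Let $V$ be the product of the recorded numbers. If $f^*$ and $Z$ were independent, the new value would be conditionally $N(g(x_i),s_i^2)$. Each comparison would then be a fair coin, so $V$ has mean one under the product of the marginals.

Under the true joint distribution, each step contributes to $\ln V$ a conditional mean of

$$\ln2+\pi_i\ln\pi_i+(1-\pi_i)\ln(1-\pi_i)\ge\tfrac34\ln3-\ln2>\tfrac18.$$

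By (6), $\mathbb E|S|/8\le\mathbb E\ln V\le I$.

When the procedure stops, both $f^*(x_i)\ge g(x_i)$ and $f^*(x_i)\le g(x_i)$ have conditional probability at least $1/4$, for every $i$. This includes $s_i=0$, where equality holds almost surely. One of these events, determined by $Z$ and the revealed values, places $p_g(x_i)$ between $q_Z(x_i)$ and $p_i^*$. Thus $h^2(p_g(x_i),q_Z(x_i))$ is at most four times the conditional mean of $h^2(p_i^*,q_Z(x_i))$.

Sum over $i$, average over everything including the inputs, and use the triangle inequality in $L_2$. We obtain $\mathbb EH_g\le(1+2)^2n\epsilon$. Inequality (14), applied conditionally on $f^*$, completes the proof.

(b) We use Theorem 6 of Haussler (1992): a class of $[0,1]$-valued functions of pseudo-dimension $t\ge1$ has, for $0<\delta\le1$, an $L_1(\nu)$ cover of radius $\delta$ with at most $2\{(2e/\delta)\ln(2e/\delta)\}^t$ members.

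Given the inputs and $S$, the class $\{\sigma(g):g\in\mathcal H_S\}$ has pseudo-dimension at most $|S|$. Take $\delta=\epsilon/2$. Since $h^2(p,q)\le\|p-q\|_1$, we can replace $p_g$ by a member $q$ of the cover with $d^2(p_g,q)\le\epsilon$. Then $\mathbb E\,d^2(p^*,q)\le4\epsilon$.

Let $Z$ consist of the inputs, $S$ and the index of $q$. The inputs are independent of $f^*$, so $I(f^*;Z)$ is at most the conditional entropy of the other two parts. Encoding $|S|$, then $S$, then the index gives

$$R(4\epsilon)\le\mathbb E\big[(|S|+1)\ln2+|S|\ln n+c|S|\ln(1/\epsilon)\big].\qquad\square$$

### Proof of Theorems 2 and 4

Fix the data and $Q$. Since $D<\infty$, $Q$ has finite second moments. Let $Q_S$ and $\Pi_S$ be the marginal distributions of $f_S$, and define

$$\Phi(S)=\mathrm{KL}(Q_S\|\Pi_S),\qquad\kappa_i=\Phi(S\cup\{i\})-\Phi(S).$$

The function $\Phi$ increases with $S$ and takes values in $[0,D]$. Call $i$ *settled* if $\kappa_i\le1/8$. Write $u_a(z)=z_a-\ln\sum_{a'\ne a}e^{z_{a'}}$, so that $p_a(z)=\sigma(u_a(z))$.

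**Lemma 3** *For every $i$ and $a$:*

*(i) $|\mathbb E_Q\rho_{ia}|\le s_i\sqrt{2\kappa_i}$ and $\mathbb E_Q\rho_{ia}^2\le s_i^2(4\kappa_i+2)$.*

*(ii) If $i$ is settled, then $Q(|u_a(f_i)-v|\ge s_i/4)\ge1/2$ for every real $v$.*

*(iii) The element $\bar g\in\mathcal H_S$ that interpolates $\mathbb E_Qf$ on $S$ has $\|\bar g\|^2\le2D$.*

**Proof** If $s_i=0$, then $\rho_i=0$ almost surely, and (i) and (ii) are immediate. Otherwise let $P$ be the distribution of $(f_S,f_i)$ under which $f_S\sim Q_S$ and, independently, $\rho_i\sim N(0,s_i^2\mathbf I)$. By the chain rule, $\kappa_i=\mathrm{KL}(Q_{S\cup\{i\}}\|P)$.

For (i), apply (6) to $\Psi=t\rho_{ia}$ and optimize over $t$. Then apply it to $\Psi=\rho_{ia}^2/(4s_i^2)$, for which $\mathbb E_Pe^\Psi=\sqrt2$.

For (ii), given $f_S$ and the other coordinates of $f_i$, the variable $u_a(f_i)$ is normal with variance $s_i^2$ under $P$. Hence $P(|u_a(f_i)-v|<s_i/4)\le1/(2\sqrt{2\pi})<1/4$. By Pinsker's inequality, the probability under $Q$ is larger by at most $\sqrt{\kappa_i/2}\le1/4$.

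For (iii), apply (6) to $Q_S$ and $\Pi_S$ with $\Psi=\sum_a(\mathbb E_Qf_{Sa})^T\mathbf k_{SS}^{-1}f_{Sa}$. This gives $\|\bar g\|^2\le D+\|\bar g\|^2/2$. □

Now let $g$ minimize $F$ over $\mathcal H_S$, and put

$$\tau=\sum_iw_i,\qquad\bar\kappa=\frac1\tau\sum_iw_i\kappa_i,$$

with $\bar\kappa=0$ if $\tau=0$. Thus $\bar\kappa$ is the expected increase of $\Phi$ under the rule in step 3. The following lemma is the main step.

**Lemma 4** *There is an absolute constant $\kappa_0>0$ such that $\bar\kappa\le\kappa_0$ implies*

$$F(g)-L^*\le c(A_++D+\Lambda).$$

**Proof** Put $\Gamma=A_++D+\Lambda$ and $\Delta=F(g)-L^*+2\Gamma$. By (9), (11) and Markov's inequality,

$$0\le H_g\le\Delta,\qquad H_Q\le2\Gamma,\qquad\sum_{i\text{ unsettled}}w_i\le8\bar\kappa\tau.\tag{15}$$

*Step 1: the score equation.* Let $r_{ia}=1\{a=y_i\}-p_a(g_i)$, so that $\sum_a|r_{ia}|=2\alpha_i$. Define

$$B_i=\mathbb E_Q\mathrm{KL}(p(g_i)\|p(f_i)),\qquad B=\sum_iB_i,\qquad G=\sum_i\mathbb E_Q\langle r_i,\rho_i\rangle.$$

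Direct calculation gives

$$\mathrm{KL}(p(g_i)\|p(f_i))=\ell_i(f_i)-\ell_i(g_i)+\langle r_i,f_i-g_i\rangle.$$

Since $\bar g-g\in\mathcal H_S$, the optimality of $g$ and Lemma 3(iii) give

$$\sum_i\langle r_i,\bar g_i-g_i\rangle=\langle g,\bar g-g\rangle\le\tfrac12\|\bar g\|^2-\tfrac12\|g\|^2\le D-\tfrac12\|g\|^2.$$

Sum the first identity, average under $Q$, and use $\mathbb E_Qf_i=\bar g_i+\mathbb E_Q\rho_i$. The result is $F(g)-L^*+B\le A+D+G$, and hence

$$\Delta+B\le3\Gamma+G.\tag{16}$$

*Step 2: truncated weights.* Let $\theta\in\{\eta,1\}$ and $\mu_i=\min(s_i^2,\theta^2)$. We claim that

$$\sum_i(b_i+\alpha_i)\mu_i\le c(\Gamma+\theta^2\Delta+\bar\kappa\tau).\tag{17}$$

Suppose $i$ is settled, and put $t=\min(s_i,1)/4$. Set aside one most probable class under $p_i^*$. Every other class $a$ with $p^*_{ia}>0$ has true log-odds $v\le0$. The derivative of $\ln\sqrt{\sigma(u)}$ is at least $1/5$ for $u\le1/4$. Consequently $|u_a(f_i)-v|\ge t$ implies

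$$\big|\sqrt{p_a(f_i)}-\sqrt{p^*_{ia}}\big|\ge\sqrt{p^*_{ia}}\,(1-e^{-t/5})\ge\sqrt{p^*_{ia}}\;t/6.$$

By Lemma 3(ii), summing over these classes gives $\mathbb E_Qh^2(p_i^*,p(f_i))\ge b_it^2/72$. The settled indices thus contribute at most $cH_Q$ to $\sum_ib_i\mu_i$.

For an unsettled index, (7) gives $b_i\le\alpha_i^*\le2\alpha_i+2h^2(p_i^*,p(g_i))$. Since $\alpha_i\mu_i\le w_i$, these indices contribute at most $16\bar\kappa\tau+2\theta^2H_g$.

Finally, (7) and (13) give

$$\sum_i\alpha_i\mu_i\le8\sum_ib_i\mu_i+2\Lambda+2\theta^2H_g.$$

Together with (15), these bounds prove (17).

*Step 3: the total weight.* We claim that

$$\tau\le c_1(\Gamma+\Delta+B+\bar\kappa\tau)\tag{18}$$

for an absolute constant $c_1$. The unsettled indices are covered by (15), and those with $s_i\le1$ by (17) with $\theta=1$.

Consider a settled index with $s_i>1$. Put $u=u_{y_i}(g_i)$ and $U=u_{y_i}(f_i)$. Let $\beta$ be the divergence of the Bernoulli distribution with mean $\sigma(u)$ from that with mean $\sigma(U)$. Merging classes decreases divergence, so $\mathbb E_Q\beta\le B_i$.

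If $u\ge0$, then $\sigma'(u)\ge\alpha_i/2$. Taylor's formula and $\sigma'(u+t)\ge e^{-|t|}\sigma'(u)$ give

$$\beta\ge\frac{\alpha_i}{2}\int_0^{|U-u|}(|U-u|-t)e^{-t}\,dt\ge\frac{\alpha_i}{2}(|U-u|-1).$$

Thus $\alpha_i|U-u|\le2\beta+\alpha_i$.

If $u<0$, then $\alpha_i>1/2$, and so $\beta\ge U_+/2-\ln2$. Also $\ell_i(f_i)=\ln(1+e^{-U})$ is within $\ln2$ of $(-U)_+$. Hence

$$|U+\ell_i^*|\le U_++|\ell_i(f_i)-\ell_i^*|+\ln2\le2\beta+|\ell_i(f_i)-\ell_i^*|+3.$$

Apply Lemma 3(ii) with $v=u$ in the first case and $v=-\ell_i^*$ in the second. It gives $\mathbb E_Q|U-v|\ge s_i/8$, so in both cases

$$w_i=\alpha_is_i\le8\big(2B_i+\mathbb E_Q|\ell_i(f_i)-\ell_i^*|+3\alpha_i\big).$$

Summing, and using (12), (15) and (17) with $\theta=1$, proves (18).

*Step 4: the remainder $G$.* If $s_i>\eta$, then $\alpha_is_i\le w_i/\eta$. By Lemma 3(i) and the Cauchy–Schwarz inequality, these indices contribute to $G$ at most

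$$\sum_{s_i>\eta}2\alpha_is_i\sqrt{2\kappa_i}\le3\eta^{-1}\tau\sqrt{\bar\kappa}.$$

Now let $s_i\le\eta$. Using $\ln(1+z)\le z$, and $e^z-1\le z+2z^2$ for $|z|\le2$, we have

$$\begin{aligned}
\ell_i(g_i+\omega_i)-\ell_i(g_i)&=\ln\sum_ap_a(g_i)e^{\omega_{ia}-\omega_{iy_i}}\\
&\le-\langle r_i,\omega_i\rangle+2\sum_{a\ne y_i}p_a(g_i)(\omega_{ia}-\omega_{iy_i})^2\\
&\le-\langle r_i,\omega_i\rangle+4\sum_a|r_{ia}|\omega_{ia}^2.
\end{aligned}$$

Moreover, $\omega_{ia}^2\le4\rho_{ia}^2$ and $|2\rho_{ia}-\omega_{ia}|=(2|\rho_{ia}|-1)_+\le\rho_{ia}^2$. It follows that

$$2\langle r_i,\rho_i\rangle\le\ell_i(g_i)-\ell_i(g_i+\omega_i)+17\sum_a|r_{ia}|\rho_{ia}^2.$$

Sum over these indices and average under $Q$. The loss differences total $L(g)-\mathbb E_QL(g+\omega)$, which is at most $\Delta$ by (10). By Lemma 3(i), the last terms total at most

$$68\sum_{s_i\le\eta}\alpha_is_i^2+136\,\bar\kappa\tau.$$

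Apply (17) with $\theta=\eta$. For $\bar\kappa\le1$ we conclude that

$$G\le\tfrac12\Delta+c_2\big(\Gamma+\eta^2\Delta+\eta^{-1}\tau\sqrt{\bar\kappa}\big),\tag{19}$$

where $c_2$ does not depend on $\eta$.

*Step 5: choice of constants.* Fix $\eta$ so that $c_2\eta^2\le1/4$. Then fix $\kappa_0\le1$ so that $c_1\kappa_0\le1/2$ and $2c_1c_2\eta^{-1}\sqrt{\kappa_0}\le1/8$. If $\bar\kappa\le\kappa_0$, (18) gives $\tau\le2c_1(\Gamma+\Delta+B)$. Substituting this in (19) and (16) yields

$$\Delta+B\le c\Gamma+\tfrac78\Delta+\tfrac18B.$$

Since $B\ge0$, we have $\Delta\le c\Gamma$. □

We can now prove Theorem 4. Continue the path without a budget, and let $T$ be the first step at which $\bar\kappa\le\kappa_0$. Then $T\le n$. Before $T$, each draw increases $\Phi$ by at least $\kappa_0/4$ in conditional expectation. As $0\le\Phi\le D$,

$$\mathbb E[T\mid\text{data}]\le4D/\kappa_0.$$

The same bound holds for the remaining time from any intermediate set. Markov's inequality, applied to successive blocks of $\lceil4e(D+1)/\kappa_0\rceil$ steps, gives

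$$\Pr(T>M\mid\text{data})\le e^{1-M/(c(D+1))}.$$

Suppose $T\le M$, and write $\hat g=g_{\hat m}$. By (9), the definition of $\hat m$, and Lemma 4,

$$\begin{aligned}
H_{\hat g}+4C\hat m\ln n&\le F(\hat g)+40C\hat m\ln n-L^*+2\zeta\\
&\le F(g_T)+40CT\ln n-L^*+2\zeta\\
&\le c(A_++D+CT\ln n+\zeta).
\end{aligned}$$

By (14), the same bound holds for $n\,d^2(p^*,\hat p)+\hat m\ln n$, with a larger constant. When $T>M$ we use (5). Therefore

$$\mathbb E\Big[d^2(p^*,\hat p)+\frac{\hat m\ln n}{n}\ \Big|\ \text{data}\Big]\le c\Big(\frac{A_++C(D+1)\ln n+\zeta}{n}+\Pr(T>M\mid\text{data})\Big).$$

The left side is also at most $3$. Take the smaller of the two bounds and average over the data, using $\mathbb E\zeta\le c$. If $M\ge n$, the event $T>M$ is empty. This proves Theorem 4, and hence Theorem 2. □

### Proof of the corollaries

By (6), $-A\le D+\ln\mathbb E_\Pi e^{L^*-L(f)}$. The argument of the logarithm has mean at most one over the labels. Hence

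$$\mathbb EA_+\le\mathbb EA+\mathbb ED+1.\tag{20}$$

For Corollary 1, take $Q$ to be the marginal of $Q_0$ at the inputs. Then $D\le D_0$ and $\mathbb EA\le n\epsilon$, and the result follows from (4) and (20).

For Corollary 2, take $Q$ to be the posterior, apply Theorem 2 conditionally on $f^*$, and average. We have $\mathbb ED=I_n$. Also $\mathbb EA=0$, because a posterior draw and $f^*$ have the same joint distribution with the data. By (20), the first assertion follows.

For the second assertion we use a standard coding bound (cf. Yang & Barron, 1999). Choose a code with error at most $\epsilon$ and information at most $R(\epsilon)+1$, independent of the data given $f^*$. Put $\tilde q=(1-\epsilon)q_Z+\epsilon(\frac12,\frac12)$, so that $\mathbb E\,d^2(p^*,\tilde q)\le4\epsilon$. The elementary inequality

$$z\ln z-z+1\le c\,(1+(\ln z)_+)(\sqrt z-1)^2,$$

with $z=p^*_a/\tilde q_a\le2/\epsilon$, gives $\mathrm{KL}(p^*\|\tilde q)\le c\ln(1/\epsilon)\,h^2(p^*,\tilde q)$ at every input. Consequently

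$$I_n\le I(f^*;Z)+n\,\mathbb E\int\mathrm{KL}(p^*\|\tilde q)\,d\nu\le R(\epsilon)+1+cn\epsilon\ln(1/\epsilon).$$

For the stated $n$, this is at most $c(R(\epsilon)+1)$. □

### Proof of Theorem 3

(a) Under the prior, $f=n^3W$, where $W$ is standard Brownian motion. Put $\delta=n^{-2}$. With probability at least $1-n^{-2}$, the points $0,x_1,\ldots,x_n$ are pairwise at least $\delta^2$ apart. Assume this for now.

The ordered labels form at most $2N+1$ runs of constant sign. Require that, on the interval spanned by a run with label $y$, we have $yW\ge\delta$ throughout and $yW\in[2\delta,3\delta]$ at both ends. We bound the probability of this event by the Markov property.

The gap preceding a run has length $t\in[\delta^2,1]$, and the required displacement across it is at most $6\delta$. The transition density is thus at least $e^{-18}/\sqrt{2\pi}$, so each gap contributes a factor of at least $\delta/c$.

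A run consisting of one point imposes no further condition. Any other run has length $t\in[\delta^2,1]$. By the reflection principle, the density for moving from $v$ to $v'$ in $[2\delta,3\delta]$ while staying above $\delta$ is

$$\frac{e^{-(v-v')^2/(2t)}}{\sqrt{2\pi t}}\Big(1-e^{-2(v-\delta)(v'-\delta)/t}\Big)\ge\delta^2/c.$$

Each run therefore contributes at least $\delta^3/c$. Altogether,

$$\Pi\{y_if(x_i)\ge n\text{ for all }i\}\ge(\delta^4/c)^{2N+1}.$$

Let $Q$ be $\Pi$ conditioned on this last event. Then $D\le cN\ln n$ and, since $L^*=0$, $A\le ne^{-n}\le1$. When the spacing condition fails, take $Q=\Pi$ and bound the minimum in (4) by one. Theorem 2 gives the result.

(b) Divide $[0,1]$ into $2m$ equal intervals. At least $m$ of them have no center in their interior. The distribution of the centers does not depend on $J$, so some fixed interval has this property with probability at least $1/2$. Let $J$ be its middle third.

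When that interval has no interior center, the fitted $g$ is affine on it. Either $g\le0$ throughout $J$, or $g>0$ throughout one of the two outer thirds. In both cases the true class receives probability at most $1/2$ on a set of measure $1/(6m)$. On that set $h^2\ge2-\sqrt2>1/2$. The expected error is therefore at least $1/(24m)$. □

## References

[1] Al, M., Chanyaswad, T. & Kung, S.-Y. (2018) Supervising Nyström methods via negative margin support vector selection. arXiv:1805.04018.

[2] Barron, A., Cohen, A., Dahmen, W. & DeVore, R. (2008) Approximation and learning by greedy algorithms. *Annals of Statistics*, **36**, 64–94.

[3] Barron, A. & Cover, T. (1991) Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**, 1034–1054.

[4] Bartlett, P. & Tewari, A. (2007) Sparseness vs estimating conditional probabilities: some asymptotic results. *Journal of Machine Learning Research*, **8**, 775–790.

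[5] Burt, D., Rasmussen, C. & van der Wilk, M. (2020) Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, **21**.

[6] Chen, Y., Epperly, E., Tropp, J. & Webber, R. (2025) Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, **78**.

[7] Cotter, A., Shalev-Shwartz, S. & Srebro, N. (2013) Learning optimally sparse support vector machines. *International Conference on Machine Learning*, **30**.

[8] Della Vecchia, A., De Vito, E., Mourtada, J. & Rosasco, L. (2024) The Nyström method for convex loss functions. arXiv:2006.10016.

[9] Graepel, T., Herbrich, R. & Williamson, R. (2001) From margin to sparsity. *Advances in Neural Information Processing Systems*, **13**.

[10] Haussler, D. (1992) Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, **100**, 78–150.

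[11] Lawrence, N., Seeger, M. & Herbrich, R. (2003) Fast sparse Gaussian process methods: the informative vector machine. *Advances in Neural Information Processing Systems*, **15**.

[12] Louche, U. & Ralaivola, L. (2015) From cutting planes algorithms to compression schemes and active learning. arXiv:1508.02986.

[13] Marteau-Ferey, U., Bach, F. & Rudi, A. (2019) Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *Advances in Neural Information Processing Systems*, **32**.

[14] McAllester, D. (1999) PAC-Bayesian model averaging. *Conference on Computational Learning Theory*, **12**.

[15] Raghavendra, P. & Tan, N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM–SIAM Symposium on Discrete Algorithms*, **23**.

[16] Rudi, A., Camoriano, R. & Rosasco, L. (2015) Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems*, **28**.

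[17] Seeger, M. (2002) PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, **3**, 233–269.

[18] Steinwart, I. (2004) Sparseness of support vector machines: some asymptotically sharp bounds. *Advances in Neural Information Processing Systems*, **16**.

[19] Wenzel, T., Santin, G. & Haasdonk, B. (2023) Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation*, **57**, 45–74.

[20] Williams, C. & Seeger, M. (2001) Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems*, **13**.

[21] Yang, Y. & Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, **27**, 1564–1599.

[22] Zhang, T. (2006) From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, **34**, 2180–2210.

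[23] Zhu, J. & Hastie, T. (2005) Kernel logistic regression and the import vector machine. *Journal of Computational and Graphical Statistics*, **14**, 185–205.
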